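\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\newcommand{\OPTp}{\mathsf{OPT}^{\mathsf{private}}}
\newcommand{\OPTe}{\mathsf{OPT}^{\mathsf{expected}}}
\newcommand{\PoRP}{\mathsf{PoRP}}
\newcommand{\PoRU}{\mathsf{PoRU}}
\newcommand{\ER}{k\text{-}\mathsf{ER}}
\newcommand{\Broad}{k\text{-}\mathsf{broadcast}}
\newcommand{\Clique}{k\text{-}\mathsf{clique}}
\newcommand{\BC}{\mathrm{BC}}

\title{Bayesian Persuasion under Random Leakage:\\
Nearly Tight Bounds on the Price of Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much of the value of private Bayesian persuasion survives when signals leak at random. We use the model of Haghtalab, Qiao, and Yang~\cite{HQY}, which has two states, $n$ binary-action receivers without externalities, and a monotone sender utility. For supermodular utilities, they showed that staying persuasive under $k$ adversarial leaks per receiver costs a factor $\Theta(\min\{2^k,n\})$. Suppose instead that each receiver independently sees exactly $k$ uniformly chosen other signals and best responds. For this $k$-Erd\H{o}s--R\'enyi model they obtained the same upper bound and no lower bound. We nearly determine the price in this model. Let $x=\sqrt{2\log_2(n/k)}$.
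\begin{itemize}
\item[-] With \emph{two signals} per receiver and supermodular utilities, the largest possible price is $O(\min\{2^k,k2^x\})$ and $\Omega(\min\{2^k,k2^x/(1+x)\})$. In particular, it is $\Theta(2^k)$ when $n\ge k2^{k^2/2}$, and it is $o(n)$ when $k=o(n)$.
\item[-] With \emph{arbitrary finite signal spaces}, the price is at most $k+1$ for every monotone utility. Additive utilities come arbitrarily close to this value.
\end{itemize}
Hence two-signal schemes do not approximate the optimal scheme within any constant, which answers a question of~\cite{HQY}. We also show that their $\Omega(\min\{2^k,n\})$ bound holds for arbitrary signal spaces on one known leakage graph, and we remove the restriction to prefix-based schemes from their broadcast and clique lower bounds.
\end{abstract}

\section{Introduction}

In the Bayesian persuasion framework of Kamenica and Gentzkow~\cite{KG}, an informed sender influences rational receivers by committing to what they will be told. A seller who knows the quality of a product, for instance, can decide which evidence each customer gets to see. The seller does best when each customer can be addressed in private~\cite{AB}, because a trusting customer can then be encouraged to buy on occasions when a skeptical one cannot. With $n$ customers, private signals can be $\Omega(n)$ times as valuable as public ones~\cite{DX}.

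Customers talk to each other, however. Haghtalab, Qiao, and Yang~\cite{HQY} asked what remains of this advantage when each receiver also sees $k$ signals meant for others. If the leaks are adversarial and recommendations to adopt must still be obeyed, they proved that the sender loses a factor $\Theta(\min\{2^k,n\})$ for supermodular utilities and $\Theta(k)$ for XOS utilities. So about $\log n$ leaks per receiver can erase the benefit of privacy.

That conclusion rests on three assumptions: the leaks are adversarial, the scheme is persuasive, and the signals are binary. To relax the first two, the same paper introduced random leakage models in which only the final actions matter. In the Erd\H{o}s--R\'enyi model, where every receiver samples its own $k$ leaks, it left the price anywhere between $1$ and $O(\min\{2^k,n\})$.

In this paper, we determine which assumptions cause the exponential loss. With binary signals, random leaks are as harmful as adversarial ones in very large populations, but they are much less harmful when $k$ is about $\log n$. With richer signals, the price of Erd\H{o}s--R\'enyi leakage drops to $k+1$.

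\subsection{Demonstrative Examples}

The two informal examples below explain where the bounds come from. The proofs do not rely on them.

\paragraph{Searching for a boundary.}
Order the customers from most trusting to most skeptical. When the product is bad, the optimal private scheme for a supermodular utility sends a string $1\cdots10\cdots0$. A customer who locates the boundary of this string may learn that the product is bad. To prevent this, the seller must imitate each distinguishable boundary when the product is good, and the loss is roughly the number of boundaries to be imitated.

An adversary with $k$ leaks can run a binary search and distinguish $2^k$ positions. Random leaks typically distinguish only about $k$. A lucky customer gains $y$ further bits if its leaks happen to fall at distances about $\frac{n}{2k},\frac{n}{4k},\dots,\frac{n}{2^yk}$ from the boundary, which has probability roughly $2^{-y^2/2}$. About $n/k$ customers are close to the boundary, and losing one of them can ruin a supermodular objective. Setting $2^{y^2/2}=n/k$ suggests a price of $k2^{\sqrt{2\log(n/k)}}$.

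The difficulty in making this a lower bound is that the seller need not use its bits as recommendations. It may encode information in many of them jointly.

\paragraph{One view, several viewers.}
Take $k=1$. The pair of signals $(s_i,s_j)$ is as likely to be seen by $i$ as by $j$, and it gives both the same belief. If $i$ is far more trusting than $j$, this belief cannot be tuned to both at once, so about half of the value is lost whatever the signals are. With $k$ leaks, each set of signals has $k+1$ possible viewers. We show that this is the only obstacle when the signal space is unrestricted.

\subsection{Our Results}

For a distribution $\mathcal G$ over leakage graphs, let $\PoRU_q(\mathcal G)$ be the optimal private utility divided by the best expected utility under $\mathcal G$ with at most $q$ signals per receiver. The case $q=2$ is the price of robust downstream utility of~\cite{HQY}, and $q=\infty$ allows any finite signal spaces. Logarithms are in base $2$, and throughout
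\[
1\le k<n,\qquad x:=\sqrt{2\log(n/k)}.
\]
All results concern two states, two actions, no externalities, and a monotone sender utility.

\begin{theorem}[Main theorem]\label{thm:main}
In the $k$-Erd\H{o}s--R\'enyi model, the following hold with absolute implied constants.
\begin{enumerate}
\item[(i)] Every supermodular instance has $\PoRU_2(\ER)=O(\min\{2^k,\,k2^x\})$.
\item[(ii)] Some supermodular instance has $\PoRU_q(\ER)=\Omega\big(\min\{2^k,\,k2^x/(1+x)\}\big)$ for all $2\le q\le\max\{2,2^{x/10}\}$.
\item[(iii)] Every instance has $\PoRU_\infty(\ER)\le k+1$. The supremum over additive instances equals $k+1$.
\end{enumerate}
\end{theorem}

Part (i) is Theorem~\ref{thm:blur}, part (ii) is Theorem~\ref{thm:small}, and part (iii) combines Theorems~\ref{thm:share} and~\ref{thm:additive}. Table~\ref{tab} compares our bounds with the previous ones.

\begin{table}[ht]
\centering\footnotesize
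\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|l|l|}
\hline
Leakage & Utility & $q$ & Previous~\cite{HQY} & This paper\\ \hline
$\ER$ & supermodular & $2$ & $O(\min\{2^k,n\})$ & $\min\{2^k,k2^x\}$ up to a factor $O(1+x)$\\
$\ER$ & monotone & $\infty$ & $O(2^k)$ & exactly $k+1$\\
$\ER$ & XOS & any & $O(k)$ & $\Theta(k)$\\ \hline
$\Broad$ & supermodular & any & $O(k)$, $\Omega(k)^\dagger$ & $\Theta(k)$\\
$\Broad$ & XOS & any & $O(k)$ & $\Theta(k)$\\ \hline
$\Clique$ & supermodular & $2$ & $O(k)$, $\Omega(k/\log k)^\dagger$ & $\Theta(k)$ if $k\le n^{1-\delta}$, $\delta>0$ fixed\\
$\Clique$ & supermodular & any & $O(k)$, $\Omega(k/\log k)^\dagger$ & $\Omega(k/\log k)$\\ \hline
\end{tabular}
\caption{The supremum of $\PoRU_q$ over instances. Bounds marked $\dagger$ were known only against schemes whose signal profiles are all prefixes.}\label{tab}
\end{table}

\paragraph{Results for the worst-case setting.}
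The price of robust persuasiveness $\PoRP_k$ of~\cite{HQY} is at least each of our prices, instance by instance. Our lower bounds therefore extend theirs to more powerful senders. For $n\ge k2^{k^2/2}$ we have $k\le x$, and part (ii) gives $\Omega(2^k)$ without an adversary or a persuasiveness requirement. For all $n$ and $k$, Theorem~\ref{thm:known} gives $\Omega(\min\{2^k,n\})$ against a sender who knows the leakage graph and uses arbitrary signals. Theorem~\ref{thm:additive} extends their $\Omega(k)$ bound for XOS utilities to additive utilities, random leaks, and arbitrary signals.

\paragraph{Results for the random setting.}
At $k=\lceil\log n\rceil$, part (i) lowers the upper bound from $O(n)$ to $n^{o(1)}$. More generally, the price is $o(n)$ whenever $k=o(n)$. The collapse at $\log n$ leaks thus does not occur under random leakage.

Parts (ii) and (iii) separate small signal spaces from large ones. Take $k=\lfloor\sqrt{2\log n}\rfloor-1$, which satisfies $k\le x$. On the instance of part (ii), every two-signal scheme falls short of the best scheme by a factor
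\[
\Omega\big(2^k/k\big)=\Omega\big(2^{\sqrt{2\log n}}/\sqrt{\log n}\big).
\]
Section~5 of~\cite{HQY} asks whether this factor is bounded by a constant. The separation given there is a factor $18/17$, on three receivers.

\subsection{Related Works}

\paragraph{Leakage-robust persuasion.}
The closest work is~\cite{HQY}, and we know of no later improvement of its bounds. We build on several of its ideas. Our blurring scheme applies its subsampling locally, at many scales, and includes a variant of its masking by matching randomness. Our hard instances adapt its use of geometric persuasion levels with prefix rewards. The binary search behind its subcube partition is the starting point of Theorems~\ref{thm:known} and~\ref{thm:small}.

\paragraph{Information spillover in networks.}
Galperti and Perego~\cite{GP} and Babichenko, Talgam-Cohen, Xu, and Zabarnyi~\cite{BTXZ} used secret sharing for persuasion on a \emph{known} network. In particular, private persuasion is attainable if no receiver sees everything that another sees~\cite[Corollary~10]{BTXZ}. Kerman, Tenev, and Zabarnyi~\cite{KTZ} study when additional links help a sender who knows the network. Theorem~\ref{thm:share} borrows the secret-sharing idea. The additional task is to choose a message for each set of signals without knowing who will read it.

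\paragraph{Secret sharing.}
Protocols for a subset of parties that is not known in advance were studied by Beimel, Gabizon, Ishai, and Kushilevitz~\cite{BGIK}. We need only the elementary solution of one sharing per subset. Kilian and Nisan (see~\cite{BGK}) and Bogdanov, Guo, and Komargodski~\cite{BGK} showed that threshold secret sharing needs large shares. Lemma~\ref{lem:smooth} is in the same spirit, but it concerns random coalitions and allows errors. We prove it directly.

\section{Model and Preliminaries}

\subsection{Basics of Private Bayesian Persuasion}

The state is $\omega_1$ with probability $\lambda\in(0,1)$ and $\omega_0$ otherwise. Each receiver in $N=[n]$ either adopts or does not. If $A$ is the set of adopters, the sender gets $V(A)$, where $V$ is monotone and $V(\emptyset)=0$. We call $V$ \emph{supermodular} if $V(S)+V(T)\le V(S\cup T)+V(S\cap T)$ for all $S,T$, and \emph{XOS} if it is a maximum of additive functions. Additive functions are both.

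Receiver $i$ is described by a persuasion level $\theta_i$, where $1\ge\theta_1\ge\dots\ge\theta_n\ge0$. It adopts when its observation is at most $\theta_i$ times as likely under $\omega_0$ as under $\omega_1$. Put $\theta_0=1$ and $\theta_{n+1}=0$. Arieli and Babichenko~\cite{AB} showed that the optimal utility without leaks is
\begin{equation}\label{eq:private}
\OPTp=\lambda V(N)+(1-\lambda)\max\Big\{\E_{S\sim\rho}V(S):\ \Pr_{S\sim\rho}[i\in S]\le\theta_i\text{ for all }i\Big\}.
\end{equation}
They also showed that for supermodular $V$ the maximum is attained by $\rho([j])=\theta_j-\theta_{j+1}$, $0\le j\le n$.

\subsection{Signal Leakages}

A \emph{scheme} is a pair of distributions $(\mu_0,\mu_1)$, one per state, on a finite set of profiles $s=(s_1,\dots,s_n)$. We identify a binary profile with its set of ones. A leakage graph is drawn independently of the state and the profile. It gives receiver $i$ a \emph{view} $U\ni i$, the set of receivers whose signals $i$ sees.

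Write $\mu_0(s_U)$ and $\mu_1(s_U)$ for the marginal probabilities of the pattern $s_U$. Let $L_U(s)=\mu_0(s_U)/\mu_1(s_U)\in[0,\infty]$, with $0/0=0$. Receiver $i$ with view $U$ adopts if and only if $L_U(s)\le\theta_i$.

\begin{lemma}\label{lem:view}
Fix a scheme and a set $U\subseteq N$.
\begin{enumerate}
\item[(a)] If an event $E$ is determined by $s_U$ and $L_U\le t<\infty$ on $E$, then $\mu_0(E)\le t\,\mu_1(E)$.
\item[(b)] If $M>1$ and $t_1,t_2,\dots$ are positive with $t_{j+1}\le t_j/M$, then $\sum_j t_j^{-1}\mu_0(L_U\le t_j)\le \frac{M}{M-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), sum over the patterns in $E$. The sum in (b) equals $\E_{s\sim\mu_1}\sum_{j:\,t_j\ge L_U(s)}L_U(s)/t_j$, and the inner sum is at most $1+M^{-1}+M^{-2}+\cdots$.
\end{proof}

We consider three leakage distributions from~\cite{HQY}.
\begin{itemize}
\item \textbf{$k$-Erd\H{o}s--R\'enyi} ($\ER$): the view of $i$ is a uniform $(k+1)$-set containing $i$, independently for each $i$.
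\item \textbf{$k$-Broadcast:} for a uniform $k$-set $C$, the view of $i$ is $C\cup\{i\}$.
\item \textbf{$k$-Clique:} for a uniform $k$-set $C$, the view of $i$ is $C$ if $i\in C$ and $\{i\}$ otherwise.
\end{itemize}

\subsection{Notions of Leakage-Robustness}

For $2\le q\le\infty$, let $\OPTe_q(\mathcal G)$ be the supremum of $\E V(A)$ over schemes with at most $q$ signals per receiver. Set $\PoRU_q(\mathcal G)=\OPTp/\OPTe_q(\mathcal G)$.

A binary scheme is \emph{$k$-worst-case persuasive} if all signals are obeyed without leaks, and signal $1$ is obeyed under every view of size at most $k+1$. The ratio of $\OPTp$ to the best leak-free utility of such a scheme is $\PoRP_k$. If all views under $\mathcal G$ have size at most $k+1$, then
\[
1\le\PoRU_\infty(\mathcal G)\le\PoRU_q(\mathcal G)\le\PoRU_2(\mathcal G)\le\PoRP_k .
\]
We use three upper bounds from~\cite{HQY}:
\begin{itemize}
\item $\PoRP_k=O(\min\{2^k,n\})$ for supermodular $V$ (Theorems~3.3 and~B.2 there).
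\item $\PoRP_k=O(k)$ for XOS $V$ (Theorem~3.5 there).
\item $\PoRU_2(\Broad)$ and $\PoRU_2(\Clique)$ are $O(k)$ for supermodular $V$ (Theorem~3.7 there).
\end{itemize}

\section{Leakage-Robust Schemes via Blurring and Secret Sharing}

\subsection{Design of Two-Signal Schemes via Blurring}

Under $\omega_0$ we scale down the optimal private scheme. Under $\omega_1$ we imitate its prefixes by sending random bits in a window around a random boundary. A wide window is more likely to contain the true boundary, while a narrow one contains fewer leaks. We therefore choose the width at random.

\begin{lemma}[Blurring]\label{lem:blur}
Suppose $x\ge3$. Let $y=\lceil x\rceil$ and $c=1/(64k2^y)$. There is a binary scheme with $\mu_0([j])=c(\theta_j-\theta_{j+1})$ for all $j\in N$ that has the following property under $\ER$. Whenever $[j]$ is sent, all receivers in $[j]$ adopt with probability at least $1/2$.
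\end{lemma}
\begin{proof}
Let $\mu_0$ put its remaining mass on $\emptyset$. Since $\log(n/k)=x^2/2\ge y$, the integer $D=\lceil n/(k2^y)\rceil$ is at most $2n/(k2^y)$.

For $\sigma\in[y]$, cut $N$ into consecutive \emph{$\sigma$-cells} of length $D2^{y-\sigma}$, the last of which may be shorter. These partitions are nested, and there are at most $k2^\sigma$ cells at scale $\sigma$. Call the $y$-cells \emph{small}. Let $\mu_1$ be the equal mixture of two distributions.
\begin{itemize}
\item \emph{Blur.} Choose $\sigma\in[y]$ uniformly, and then a $\sigma$-cell uniformly. Send $1$ before the cell, $0$ after it, and independent fair bits inside it.
\item \emph{Match.} Choose a small cell uniformly, and let $f$ be its first element. For each $j$ in the cell, send $[j]$ with probability $(\theta_j-\theta_{j+1})/\theta_f$, read as $0$ if $\theta_f=0$. These probabilities sum to at most $1$. Add the remainder to $[f]$.
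\end{itemize}

Fix $s=[j]$, a receiver $i\le j$, and its view $U$. Let $J$ be the set of $j'$ for which $[j']$ agrees with $s$ on $U$. It is an interval containing $j$, and $\min J\ge i$. Hence
\[
\mu_0(s_U)=c\sum_{j'\in J}(\theta_{j'}-\theta_{j'+1})\le c\,\theta_i .
\]
In particular, $i$ adopts whenever $\mu_1(s_U)\ge c$.

\emph{Distant receivers always adopt.} Suppose a whole small cell lies strictly between the small cells of $i$ and $j$. If $J$ meets the cell of $i$, then $J$ contains that intermediate cell, and Match gives $\mu_1(s_U)\ge1/(2k2^y)\ge c$. Otherwise every $j'\in J$ lies in a cell whose first element $f$ exceeds $i$, so $\theta_f\le\theta_i$. Then
\[
\theta_i\,\mu_1([j'])\ge\frac{\theta_{j'}-\theta_{j'+1}}{2k2^y}\ge\mu_0([j']).
\]
Summing over $J$ shows that $i$ adopts.

\emph{Nearby receivers usually adopt.} At most $2D$ receivers in $[j]$ remain. Let $i$ be one of them. Let $r_\sigma$ be the number of members of $U$ in the $\sigma$-cell of $j$. Let $h(u)$ be the number of scales at which $u$ and $j$ share a cell, so that $\sum_\sigma r_\sigma=\sum_{u\in U}h(u)$.

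For uniform $u\ne i$ we have $\Pr[h(u)\ge\sigma]\le D2^{y-\sigma}/(n-1)\le4/(k2^\sigma)$. Thus
\[
\E\,2^{h(u)}=1+\sum_{\sigma=1}^y2^{\sigma-1}\Pr[h(u)\ge\sigma]\le1+\frac{2y}{k}.
\]
By Maclaurin's inequality, $\E\prod_{u\in U\setminus\{i\}}2^{h(u)}\le(1+2y/k)^k\le2^{3y}$. Also $h(i)\le y$. So by Markov's inequality, $\sum_\sigma r_\sigma\le y^2/2+4y$ except with probability at most $2^{-y^2/2}\le k/n$.

When this bound holds, Blur and the AM--GM inequality give
\[
\mu_1(s_U)\ge\frac1{2k}\cdot\frac1y\sum_{\sigma=1}^y2^{-\sigma-r_\sigma}
\ge\frac1{2k}\,2^{-(y+1)/2-(y/2+4)}\ge c .
\]
The probability that some nearby receiver fails to adopt is therefore at most $2Dk/n\le4/2^y\le1/2$.
\end{proof}

\begin{theorem}\label{thm:blur}
If $V$ is supermodular, then $\PoRU_2(\ER)=O(\min\{2^k,k2^x\})$.
\end{theorem}
\begin{proof}
The bound $O(\min\{2^k,n\})$ of~\cite{HQY} gives the first term. It also covers $x<3$, where $n<23k$. Now let $x\ge3$. Full revelation earns the first summand of~\eqref{eq:private}. By monotonicity, the scheme of Lemma~\ref{lem:blur} earns at least $c/2$ times the second. The price is thus at most $1+2/c=O(k2^x)$.
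\end{proof}

\subsection{Design of Indirect Schemes via Secret Sharing}

Under $\ER$, no view properly contains another. With large signals, the sender can therefore address each possible view separately.

\begin{lemma}[One message per view]\label{lem:share}
Suppose that in each state the sender draws messages $m_U\in\{0,\dots,k+1\}$, one for each $(k+1)$-set $U$, with an arbitrary joint distribution. The messages can be encoded in a scheme so that $L_U(s)=\Pr[m_U=m\mid\omega_0]/\Pr[m_U=m\mid\omega_1]$ whenever $m_U=m$.
\end{lemma}
\begin{proof}
Independently for each $U$, choose $k+1$ elements of $\mathbb Z_{k+2}$ uniformly subject to their sum being $m_U$. Give one of these shares to each member of $U$. A receiver's signal is its list of shares.

The pattern $s_U$ determines $m_U$. For every $U'\ne U$ it omits a share of $m_{U'}$, so the visible shares of $m_{U'}$ are independent and uniform. Hence, given the state and all the messages, the law of $s_U$ depends only on $m_U$.
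\end{proof}

\begin{theorem}\label{thm:share}
For every monotone $V$, $\PoRU_\infty(\ER)\le k+1$.
\end{theorem}
\begin{proof}
Let $\rho$ attain the maximum in~\eqref{eq:private}. Write each view as $U=\{u_1<\dots<u_{k+1}\}$, and apply Lemma~\ref{lem:share} to the following messages.
\begin{itemize}
\item Under $\omega_1$, choose $r\in[k+1]$ uniformly and set $m_U=r$ for all $U$.
\item Under $\omega_0$, draw $S\sim\rho$ with probability $1/(k+1)$, and otherwise set $S=\emptyset$. Let $m_U$ be the largest $r$ with $u_r\in S$, or $0$ if there is none.
\end{itemize}
A message $m_U=r\ge1$ has probability $1/(k+1)$ under $\omega_1$ and at most $\theta_{u_r}/(k+1)$ under $\omega_0$. So $L_U\le\theta_{u_r}$, and each of $u_1,\dots,u_r$ adopts if its view is $U$.

Under $\omega_0$, it follows that all members of $S$ adopt, whatever their views. Under $\omega_1$, everyone adopts when $r=k+1$. The sender therefore earns at least a $1/(k+1)$ fraction of each summand of~\eqref{eq:private}.
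\end{proof}

\section{Lower Bounds on the Price of Robustness}\label{sec:lower}

Both of our exponential lower bounds use the following instance, with different block sizes.

\begin{example}[Tree instance]\label{ex:tree}
Take a complete binary tree with $2^d$ leaves. List its nodes in symmetric order, so that each node comes after its left subtree and before its right subtree. In this order, give the nodes disjoint nonempty blocks $B_v$ of consecutive receivers, starting from receiver $1$.

Let $M=n^22^n$. If $v$ is the $r$-th node, all receivers in $B_v$ have level $\theta_v=M^{-r}$. Unused receivers have level $0$. For a leaf $\ell$, let $P_\ell$ be the union of the blocks up to and including $B_\ell$. Set
\[
V(S)=\sum_{\text{leaves }\ell}\theta_\ell^{-1}\one{P_\ell\subseteq S},\qquad \lambda=1/V(N).
\]
\end{example}

This $V$ is monotone and supermodular, and~\eqref{eq:private} gives $\OPTp\ge(1-\lambda)2^d\ge2^{d-1}$.

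Let $O_\ell$ be the set of profiles at which some receiver outside $P_\ell$ adopts under \emph{some} view. Lemma~\ref{lem:view}(a) and a union bound give $\mu_0(O_\ell)\le n2^n\theta_\ell/M=\theta_\ell/n$. There are at most $n$ leaves, and state $\omega_1$ contributes at most $1$. So for every scheme and every leakage distribution,
\begin{equation}\label{eq:tree}
\E V(A)\le2+\sum_\ell\theta_\ell^{-1}\Pr[P_\ell\subseteq A,\ s\notin O_\ell\mid\omega_0].
\end{equation}

\subsection{Lower Bounds for a Known Leakage Pattern}

We start with a case in which the binary search is built into the graph.

\begin{theorem}\label{thm:known}
There are a supermodular instance and a single graph $G$ of in-degree at most $k$ such that $\PoRU_\infty(G)=\Omega(\min\{2^k,n\})$.
\end{theorem}
\begin{proof}
Use Example~\ref{ex:tree} with $d=\min\{k,\lfloor\log(n+1)\rfloor-1\}$ and singleton blocks. Let each node see the signals of its ancestors.

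Let $E_\ell$ be the event that $\ell$ and its ancestors in $P_\ell$ adopt, while its other ancestors do not. The view of $\ell$ contains the views of its ancestors, so it determines $E_\ell$. Lemma~\ref{lem:view}(a) gives $\mu_0(E_\ell)\le\theta_\ell\mu_1(E_\ell)$.

Two different leaves require opposite actions from their lowest common ancestor, so the events $E_\ell$ are disjoint. The $\ell$-th event in~\eqref{eq:tree} is contained in $E_\ell$. Hence $\E V(A)\le3$, and the price is at least $2^d/6$.
\end{proof}

\subsection{Lower Bounds for Arbitrary Signal Spaces}

We next use the fact that a random view has many equally likely viewers.

\begin{lemma}\label{lem:sym}
Let $I$ be a set of receivers with positive levels, any two of which differ by a factor of at least $M>1$. For every scheme,
\[
\sum_{i\in I}\theta_i^{-1}\Pr[i\in A\mid\omega_0]\le\frac{M}{M-1}\cdot
\begin{cases}n/(k+1)&\text{under }\ER,\\ (n+1)/(k+1)&\text{under }\Broad.\end{cases}
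\]
\end{lemma}
\begin{proof}
We group the sum by views. By Lemma~\ref{lem:view}(b), every $U$ satisfies $\sum_{i\in I\cap U}\theta_i^{-1}\mu_0(L_U\le\theta_i)\le\frac M{M-1}$.

Under $\ER$, a given $(k+1)$-set is the view of a given member with probability $1/\binom{n-1}k$. The total weight is $\binom n{k+1}/\binom{n-1}k=\frac n{k+1}$.

Under $\Broad$, a given set of size $k$ or $k+1$ is the view of a given member with probability $1/\binom nk$. The total weight is $1+\binom n{k+1}/\binom nk=\frac{n+1}{k+1}$.
\end{proof}

\begin{theorem}\label{thm:additive}
For every $\epsilon>0$, there is an instance with additive $V$ such that
\[
\PoRU_\infty(\ER)\ge k+1-\epsilon
\quad\text{and}\quad
\PoRU_\infty(\Broad)\ge\tfrac{n}{n+1}(k+1)-\epsilon .
\]
\end{theorem}
\begin{proof}
Take $\theta_i=M^{-i}$, $V(S)=\sum_{i\in S}M^i$, and $\lambda=1/(M\,V(N))$. Then $\OPTp\ge(1-\lambda)n$, and state $\omega_1$ contributes at most $1/M$. Apply Lemma~\ref{lem:sym} with $I=N$ and let $M\to\infty$.
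\end{proof}

Together with the upper bounds of~\cite{HQY}, this proves the XOS and broadcast rows of Table~\ref{tab}.

\subsection{Lower Bounds for Small Signal Spaces}

Under $\ER$ the views are not nested, so a receiver cannot in general compute the actions of its ancestors. Theorem~\ref{thm:share} exploits exactly this. We show that with few signals, whatever a random view reveals with near certainty is already revealed by a somewhat smaller view. This leaves room inside one view for a binary search.

For distributions $\nu,\nu'$ on profiles and $W\subseteq N$, define the Bhattacharyya coefficient
\[
\BC(W)=\sum_{\pi}\sqrt{\nu(s_W=\pi)\,\nu'(s_W=\pi)} .
\]
By Cauchy--Schwarz, it lies in $[0,1]$ and does not increase as $W$ grows. Consider the test that sees $s_W$ and picks the distribution under which $s_W$ is more likely. Its two error probabilities sum to $\sum_\pi\min\{\nu(s_W=\pi),\nu'(s_W=\pi)\}\le\BC(W)$.

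\begin{lemma}[Small signals reveal information gradually]\label{lem:smooth}
Suppose each receiver has at most $q$ signals. Let $|W|\le n/2$ and $1\le t\le n-|W|$. Let $j$ be a uniform element and $Y$ a uniform $t$-subset of $N\setminus W$. Then
\[
q^{-t}\big(\E_j\,\BC(W\cup\{j\})\big)^{2t}\le\E_Y\,\BC(W\cup Y)+t^2/n .
\]
\end{lemma}
\begin{proof}
Let $c_\pi=\sqrt{\nu(s_W=\pi)\nu'(s_W=\pi)}$, so that $\sum_\pi c_\pi\le1$. For $c_\pi>0$, let $\BC_\pi$ be the coefficient of the two distributions conditioned on $s_W=\pi$. Then $\BC(W\cup Z)=\sum_\pi c_\pi\BC_\pi(Z)$ for every $Z\subseteq N\setminus W$.

Fix such a $\pi$ and put $\gamma_\pi=\E_j\BC_\pi(\{j\})$. Draw $z$ and $z'$ independently from the two conditional distributions. Let $\alpha$ be the fraction of $N\setminus W$ on which they agree. Cauchy--Schwarz over the signals of $j$ gives $\Pr[z_j=z'_j]\ge\BC_\pi(\{j\})^2/q$. Averaging over $j$ gives $\E\alpha\ge\gamma_\pi^2/q$.

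Since $\sqrt u\ge u$ on $[0,1]$, we have $\BC_\pi(Y)\ge\Pr[z_Y=z'_Y]$. Moreover, $t$ independent samples from $N\setminus W$ are distinct except with probability at most $t^2/n$, and when distinct they form a uniform $t$-subset. Therefore
\[
\E_Y\BC_\pi(Y)+t^2/n\ge\E[\alpha^t]\ge(\E\alpha)^t\ge q^{-t}\gamma_\pi^{2t}.
\]
Multiply by $c_\pi$ and sum over $\pi$. As $\sum_\pi c_\pi\le1$, Jensen's inequality gives $\sum_\pi c_\pi\gamma_\pi^{2t}\ge(\sum_\pi c_\pi\gamma_\pi)^{2t}$, which finishes the proof.
\end{proof}

\begin{theorem}\label{thm:small}
There is a supermodular instance with $\PoRU_q(\ER)=\Omega(\min\{2^k,k2^x/(1+x)\})$ for all $2\le q\le\max\{2,2^{x/10}\}$.
\end{theorem}
\begin{proof}
Let $y=\min\{k-2,\lfloor x\rfloor-10\}$. If $y$ is below any fixed constant, the claimed bound is $O(k)$ and follows from Theorem~\ref{thm:additive}. So assume that $y$, and hence $x$, exceeds a sufficiently large absolute constant. In particular, $q\le2^{x/10}$ and $k\le n/2$.

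\paragraph{The instance.}
Put
\[
a=\Big\lfloor\log\frac k{y+1}\Big\rfloor\ge0,\qquad d=a+y,\qquad
b=\Big\lfloor\frac n{64k2^y}\Big\rfloor\ge\frac{n}{128k2^y}\ge2^{x^2/2-x}.
\]
We use Example~\ref{ex:tree} with two kinds of nodes.
\begin{itemize}
\item A \emph{low} node has depth $a+\sigma$ with $0\le\sigma\le y$. Its block has size $b2^{y-\sigma}$. In particular, leaf blocks have size $b$.
\item A \emph{high} node has depth $a-h$ with $1\le h\le a$. Its block has size $\lceil\sqrt y\,2^{h/2}n/k\rceil$.
\end{itemize}
The low blocks use $(y+1)2^{a+y}b\le n/64$ receivers. The high blocks use at most $\sum_h2^{a-h}\cdot2\sqrt y\,2^{h/2}n/k\le5n/\sqrt y$. So the blocks fit in $N$.

We have $2^d\ge k2^y/(2y+2)$. This is at least $2^{k-3}$ if $y=k-2$, and at least $k2^{x-12}/(1+x)$ otherwise. Since $\OPTp\ge2^{d-1}$, it suffices to show that every scheme with at most $q$ signals per receiver earns at most $6$. Fix such a scheme.

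\paragraph{Step 1: Only nearly persuasive profiles matter.}
Let $\varepsilon_i(s)$ be the fraction of the views of $i$ under which $i$ does not adopt at profile $s$. Views are independent, so
\[
\Pr[P_\ell\subseteq A\mid s]=\prod_{i\in P_\ell}(1-\varepsilon_i(s)).
\]
Let $\Lambda=1+\ln(n/k)\le x^2$, and define
\[
T_\ell=\Big\{s\notin O_\ell:\ \sum_{i\in P_\ell}\varepsilon_i(s)\le\Lambda\Big\}.
\]
Fix a receiver $i_\ell\in B_\ell$ for each leaf. If the sum above exceeds $\Lambda$, then the product is at most $e^{1-\Lambda}(1-\varepsilon_{i_\ell}(s))=\frac kn(1-\varepsilon_{i_\ell}(s))$. By Lemma~\ref{lem:sym} applied to the receivers $i_\ell$, such profiles contribute at most $2$ in total to the sum in~\eqref{eq:tree}.

Define measures $\rho_\ell(\cdot)=\theta_\ell^{-1}\mu_0(\cdot\cap T_\ell)$. Let $w_\ell$ be the total mass of $\rho_\ell$, and let $w=\sum_\ell w_\ell$. We have shown that $\E V(A)\le4+w$. It remains to prove $w\le2$.

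\paragraph{Step 2: A partial view separates the two sides of a node.}
For an internal node $v$, let $\rho_v^-$ and $\rho_v^+$ be the sums of $\rho_\ell$ over its left and right subtrees. Suppose both are nonzero. Normalize them to distributions $\nu_v^-$ and $\nu_v^+$, and let $\BC_v$ be their coefficient.

Choose $i\in B_v$ uniformly, and let $U$ be a uniform view of $i$. Consider the event that $i$ adopts with view $U$, which is determined by $s_U$.
\begin{itemize}
\item For a leaf $\ell$ on the left, $i\notin P_\ell$ and $T_\ell\cap O_\ell=\emptyset$. So the event has probability $0$ under $\nu_v^-$.
\item For a leaf $\ell$ on the right, $B_v\subseteq P_\ell$. So, on average over $(i,U)$, the event fails with probability at most $\Lambda/|B_v|$ under $\nu_v^+$.
\end{itemize}
Only patterns on which the event fails contribute to $\BC_v(U)$. Cauchy--Schwarz and Jensen's inequality give $\E\,\BC_v(U)\le\sqrt{\Lambda/|B_v|}$.

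Let $X$ consist of $i$ and $k-y-1$ other uniformly chosen receivers. Apply Lemma~\ref{lem:smooth} with $t=y+2\le x$, where $W$ consists of $i$ and $k-y-2$ other uniformly chosen receivers. Then $W\cup\{j\}$ is distributed as $X$, and $W\cup Y$ as $U$. Averaging over $W$ with Jensen's inequality gives
\[
q^{-t}\big(\E\,\BC_v(X)\big)^{2t}\le\sqrt{\Lambda/|B_v|}+t^2/n\le 2x^2/\sqrt{|B_v|}.
\]
Set $h=0$ for low nodes. Then $|B_v|\ge b2^{h/2}$ for every node. For large $x$ we also have $4x^4/b\le2^{-0.4x^2}$. Using $q\le2^{x/10}$ and $t\le x$, we obtain
\begin{equation}\label{eq:partial}
\E\,\BC_v(X)\le\sqrt q\,\big(4x^4/|B_v|\big)^{1/(4t)}\le2^{-x/20-h/(8x)}.
\end{equation}

\paragraph{Step 3: A random decision tree finds the leaf.}
Choose a uniform $(k-y)$-subset $F$ of $N$. Independently, choose a uniform \emph{probe} $p_v\in B_v$ for every low node, including the leaves. For an internal node, put $W_v=F\cup\{p_v\}$ if $v$ is low and $W_v=F$ if $v$ is high.

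At $v$, send a profile left or right according to whether $s_{W_v}$ is more likely under $\nu_v^-$ or $\nu_v^+$. If one of $\rho_v^\pm$ is zero, always take the other side; this makes no error, and we set $\BC_v=0$. Let $R_\ell$ be the set of profiles that reach leaf $\ell$ from the root. These sets partition the profiles.

If $v$ is low, then $p_v$ together with a uniform $(k-y-1)$-subset of $F\setminus\{p_v\}$ is distributed as $X$ and is contained in $W_v$. So~\eqref{eq:partial} also bounds $\E\,\BC_v(W_v)$.

If $v$ is high, then $a\ge1$, so $k-y\ge k/2$. Hence $m_v:=\E|F\cap B_v|\ge\frac12\sqrt y\,2^{h/2}$. The law of $X$ has density $|F\cap B_v|/m_v$ with respect to the law of $F$. A hypergeometric variable has variance at most its mean, so the total variation distance between the two laws is at most $\frac12m_v^{-1/2}$. Thus $\E\,\BC_v(W_v)$ exceeds the bound~\eqref{eq:partial} by at most $y^{-1/4}2^{-h/4}$.

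Summing over the proper ancestors of any leaf $\ell$, we get
\[
\sum_{v\text{ above }\ell}\E\,\BC_v(W_v)\le y2^{-x/20}+\sum_{h\ge1}\big(2^{-x/20-h/(8x)}+y^{-1/4}2^{-h/4}\big)
=O\big(x2^{-x/20}+y^{-1/4}\big)\le\frac1{10}.
\]
The total mass of $\rho_v^-$ sent right and of $\rho_v^+$ sent left is at most $\BC_v(W_v)\sum_{\ell\text{ below }v}w_\ell$. A union bound over the nodes now gives
\begin{equation}\label{eq:route}
\E\sum_\ell\rho_\ell(R_\ell^{\,c})\le w/10 .
\end{equation}

\paragraph{Step 4: The queried signals usually persuade the leaf's probe.}
Let $U_\ell$ consist of $F$ and the $y+1$ probes on the path to $\ell$, including $p_\ell$. Fix $s\in T_\ell$. We claim that, over the choice of $F$ and the probes,
\begin{equation}\label{eq:adopt}
\Pr\big[L_{U_\ell}(s)>\theta_\ell\big]\le1/5 .
\end{equation}
The low blocks on the path contain at most $2b2^y\le n/(32k)$ receivers. So $F$ misses all of them except with probability at most $1/32$.

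When $F$ misses them, $|U_\ell|=k+1$, and $U_\ell$ determines $F$ and the probes on the path. Each possible pair $(p_\ell,U_\ell)$ of this kind therefore has probability
\[
\Big(b\binom n{k-y}\prod_{\sigma=0}^{y-1}b2^{y-\sigma}\Big)^{-1}.
\]
Since $s\in T_\ell$, there are at most $\Lambda\binom{n-1}k\le\Lambda\binom nk$ pairs of a receiver in $B_\ell$ and a view under which it does not adopt.

We use two estimates, the first of which follows from $k(k-1)\cdots(k-y+1)\ge(k/e)^y$:
\[
\binom nk\Big/\binom n{k-y}\le\Big(\frac{en}k\Big)^y,
\qquad
\prod_{\sigma=0}^{y-1}b2^{y-\sigma}\ge\Big(\frac n{128k}\Big)^y2^{-y(y-1)/2}.
\]
The probability that $F$ misses the blocks and $p_\ell$ does not adopt is thus at most
\[
\frac\Lambda b(128e)^y\,2^{y(y-1)/2}\le128\Lambda\,2^{-(x^2-y^2)/2+9y}\le128x^22^{-x}\le\frac1{10}.
\]
The first inequality uses $1/b\le128\cdot2^{y-x^2/2}$ and $128e<2^{8.5}$. The second uses $x-y\ge10$, which gives $(x^2-y^2)/2\ge5(x+y)$. This proves~\eqref{eq:adopt}.

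\paragraph{Step 5: Charging to $\mu_1$.}
Let $E_\ell=R_\ell\cap\{L_{U_\ell}\le\theta_\ell\}$. For every choice of $F$ and the probes, these events are disjoint, and $E_\ell$ is determined by $s_{U_\ell}$. By Lemma~\ref{lem:view}(a),
\[
\sum_\ell\rho_\ell(E_\ell)\le\sum_\ell\theta_\ell^{-1}\mu_0(E_\ell)\le\sum_\ell\mu_1(E_\ell)\le1 .
\]
By~\eqref{eq:route} and~\eqref{eq:adopt}, the left side has expectation at least $(1-\frac1{10}-\frac15)w$. Hence $w\le2$.
\end{proof}

\subsection{Lower Bounds for the Clique Model}

In the clique model, receivers outside the clique see no leaks, so we need a utility that depends on its members. The next theorem is proved in Appendix~\ref{app:clique}.

\begin{theorem}\label{thm:clique}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] Some supermodular instance has $\PoRU_\infty(\Clique)=\Omega(k/\log k)$.
\item[(b)] If $k\le n/2$ and $z=\lceil\log k/\log(n/k)\rceil$, some supermodular instance has $\PoRU_2(\Clique)=\Omega(k/z)$.
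\end{enumerate}
\end{theorem}

If $k\le n^{1-\delta}$ for a fixed $\delta>0$, then $z\le\lceil1/\delta\rceil$, and $k\le n/2$ for all large $n$. Part (b) then matches the $O(k)$ upper bound of~\cite{HQY}.

\section{Discussion and Open Problems}

\paragraph{The remaining gaps.}
Our two-signal bounds for $\ER$ match up to constants when $k\le x$. For larger $k$, a factor of up to $O(1+\sqrt{\log(n/k)})$ remains. The blurring scheme relies on the optimality of prefixes, and we do not know whether its guarantee extends to all monotone utilities. In the clique model, a factor of up to $O(\log k)$ remains for large signal spaces and for $k=n^{1-o(1)}$.

\paragraph{The size of the signal space.}
Theorem~\ref{thm:share} uses $(k+2)^{\binom{n-1}k}$ signals per receiver. By Theorem~\ref{thm:small}, having $2^{x/10}$ signals improves the worst supermodular guarantee of two signals by a factor of at most $O(1+x)$. How many signals are needed for a price of $O(k)$?

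\paragraph{Views of different sizes.}
Theorem~\ref{thm:share} needs every receiver to see exactly $k$ leaks. Theorem~\ref{thm:known} shows that ``exactly'' cannot be replaced by ``at most''. It would be interesting to describe the price in terms of the degree distribution of a random leakage graph.

\appendix
\section{Details for Section~\ref{sec:lower}}\label{app:clique}

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
The price is always at least $1$, so we may assume $k\ge9$. Take $m$ consecutive blocks $B_1,\dots,B_m$ of size $b$, with $m$ and $b$ chosen below. Receivers in $B_j$ have level $2^{-j}$, and unused receivers have level $0$. Let
\[
P_j=B_1\cup\dots\cup B_j,\qquad V(S)=\sum_{j=1}^m2^j\one{P_j\subseteq S},\qquad\lambda=1/V(N).
\]
Then $\OPTp\ge m/2$, and $\E V(A)\le1+\sum_j2^j\Pr[P_j\subseteq A\mid\omega_0]$.

For a fixed clique $C$, the indices $j$ whose blocks meet $C$ contribute at most $\sum_j2^j\mu_0(L_C\le2^{-j})\le2$, by Lemma~\ref{lem:view}(b). If $C$ misses $B_j$, then $P_j\subseteq A$ requires the event $H_j$ that the first receiver of $B_j$ adopts on its own signal. This event does not depend on $C$, and $\mu_0(H_j)\le2^{-j}$.

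\paragraph{Part (a).}
Take $m=\lfloor k/(2\ln k)\rfloor$ and $b=\lfloor n/m\rfloor\ge n/(2m)$. A given block is missed with probability at most $e^{-kb/n}\le1/k$. Hence $\E V(A)\le3+m/k\le4$.

\paragraph{Part (b): reduction to a window.}
Take $b=\lceil8n/k\rceil$ and $m=\lfloor n/b\rfloor$, so that $\lfloor k/9\rfloor\le m\le k/8$. We show that every binary scheme earns $O(z)$.

Since $\theta_i<1$, receiver $i$ cannot adopt on both of its signals when it sees no leaks. Rename the signals so that signal $0$ alone never leads to adoption. Then $P_j\subseteq A$ requires all zeros of $s$ in $P_j$ to lie in $C$.

Suppose $C$ misses $B_j$. Let $r\in[j]$ be largest such that $C$ misses the window $W_{j,r}=B_{j-r+1}\cup\dots\cup B_j$. Two cases are settled by the bound on $\mu_0(H_j)$.
\begin{itemize}
\item Outcomes with $r=j$ contribute at most $\sum_je^{-8j}\le1$.
\item Outcomes in which $s$ has at least $z$ zeros in $P_j$ contribute at most $m(k/n)^z\le1$.
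\end{itemize}
In all remaining outcomes, a member of $C\cap B_{j-r}$ adopts. These outcomes contribute at most $\sum_{1\le r<j\le m}\E_C\big[\one{C\cap W_{j,r}=\emptyset}\,g_{j,r}(C)\big]$, where
\[
g_{j,r}(C)=2^j\mu_0\big(s\equiv1\text{ on }W_{j,r},\ \ s\text{ has fewer than $z$ zeros in }P_j,\ \ L_C(s)\le2^{r-j}\big).
\]

\paragraph{Filling the window.}
Fix $r$, and let $C'$ be a uniform $(k+r)$-subset of $N$. This is possible because $k+r\le n$. For a $k$-set $C_0$ disjoint from $W_{j,r}$,
\[
\frac{\Pr[C=C_0]}{\Pr[C'\setminus W_{j,r}=C_0]}=\frac{\binom n{k+r}}{\binom nk\binom{rb}r}\le\Big(\frac n{kb}\Big)^r\le8^{-r}.
\]
It therefore suffices to prove that, for every $C'$,
\begin{equation}\label{eq:window}
\sum_{j>r:\ |C'\cap W_{j,r}|=r}g_{j,r}(C'\setminus W_{j,r})\le2^{r+1}(2+zr).
\end{equation}
Indeed, the remaining contribution is then at most $\sum_r8^{-r}2^{r+1}(2+zr)=O(z)$.

\paragraph{Charging the patterns.}
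Let $\Pi_j$ be the set of patterns $\pi$ on $C'$ with three properties: $\pi$ equals $1$ on $C'\cap W_{j,r}$, it has fewer than $z$ zeros in $P_j$, and its restriction to $C'\setminus W_{j,r}$ has likelihood ratio at most $2^{r-j}$. The $j$-th term of~\eqref{eq:window} is at most $2^j\sum_{\pi\in\Pi_j}\mu_0(\pi)$.

Let $\Delta_j(\pi)$ be the set of patterns other than $\pi$ that agree with $\pi$ outside $W_{j,r}$. The third property gives $\mu_0(\pi)\le2^{r-j}\big(\mu_1(\pi)+\mu_1(\Delta_j(\pi))\big)$. So each $\pi\in\Pi_j$ satisfies
\[
\mu_0(\pi)\le2^{r+1-j}\mu_1(\pi)\qquad\text{or}\qquad2^j\mu_0(\pi)\le2^{r+1}\mu_1(\Delta_j(\pi)).
\]
Patterns of the first kind contribute at most $\sum_j2^j\mu_0(L_{C'}\le2^{r+1-j})\le2^{r+2}$, by Lemma~\ref{lem:view}(b).

For the second kind, the sets $\Delta_j(\pi)$ with $\pi\in\Pi_j$ are disjoint for each fixed $j$. Because signals are binary, a pattern in one of these sets has a zero in $W_{j,r}$. It also has fewer than $z$ zeros before $W_{j,r}$. So $W_{j,r}$ contains one of its first $z$ zeros, which can happen for at most $zr$ values of $j$. Patterns of the second kind thus contribute at most $2^{r+1}zr$. This proves~\eqref{eq:window}.
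\end{proof}

\end{document}
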